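\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newcommand{\proba}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\text{KL}}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\providecommand{\keywords}[1]{\textbf{\textit{Keywords --}} #1}

\title{Exact and finite-precision recovery of the counts \\ from two-sample empirical relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the null hypothesis, the relative entropy between two empirical distributions has a chi-squared limit, which does not depend on the distribution of the data. We ask how much of the data this single number retains. For $N$ observations in $k$ categories, none of them too rare, we show that it determines both histograms, up to the labels of the categories, until $k$ reaches the sharp threshold $\exp((1+o(1))\sqrt{\log N\log\log N})$. Below the threshold, recovery takes polynomial time. Above it, we find the exact exponent of the number of categories that are lost. When $k$ is fixed, a number of digits of order $\log N$ is necessary and sufficient for recovery. The rounded statistic is thus asymptotically pivotal and, at the same time, asymptotically sufficient for the unlabelled data.
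\end{abstract}

\keywords{Kullback-Leibler divergence, linear forms in logarithms, sharp threshold, smooth numbers, sufficiency, two-sample testing}

\section{Introduction}

A divergence test reduces two histograms to one number. Garcin and Perot~\cite{GP} study the case where this number is the relative entropy $\KL(\widehat{\mathbf p}_n\Vert\widehat{\mathbf q}_m)$ between two samples drawn from the same distribution $\mathbf p$ on $k$ categories. They prove that it converges to $\chi^2_{k-1}$ after normalization. They also report that its simulated distribution hardly changes with $\mathbf p$, and they point out that its exact distribution is hard to describe. The statistic thus seems to forget almost everything about the histograms. How much does it really forget?

The literature on such statistics is mostly about error exponents~\cite{HRK} and about the accuracy of the chi-squared approximation, in which discreteness is an error term~\cite{Yarnold,SF,Gaunt}. The closest work to our question comes from machine learning, where hidden labels are inferred from a log-loss score~\cite{Whitehill,AKX}. In particular, Aggarwal et al.~\cite{AKX} exponentiate the score and factorize it into primes, as we do. In their setting, however, an attacker chooses the reference probabilities and plants a distinct prime in each of them. For one sample and two categories, a recent preprint also compares prime exponents to invert a weighted empirical entropy, with an exponentially small bound on the gaps between its values~\cite[Theorem 12]{Obs}. We do not know of any result for two random histograms, for which nobody chooses the primes and many categories share them.

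In this paper, we answer the question in two settings. We first suppose that the exact value is available. With $N=n+m$ and
$$L=\exp\sqrt{\log N\log\log N},$$
both histograms can be recovered, up to labels, when $k\leq L^{1-\varepsilon}$, and they cannot when $k\geq L^{1+\varepsilon}$. The transition is discontinuous: the number of lost categories jumps from $0$ to more than $L^{1/2}$.

The function $L$ is familiar from integer factorization. One needs $L^{\sqrt2+o(1)}$ random integers below $N$ before some of them multiply to a square~\cite{Pomerance,CGPT,BBM}. We borrow two ideas from that problem: the removal of singletons by decreasing size of primes, and Schroeppel's comparison of the number of smooth integers with the number of primes. Our decoder also treats equal measurements as evidence of a common source, as in verification decoding~\cite{LM}. The new difficulties are that the integers to be factorized are themselves the unknowns, and that each of them is confined to an interval of length about $\sqrt N$.

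We then consider a rounded value. For fixed $k$, we show that $O(\log N)$ digits are enough, whereas elementary arguments require $O(N\log N)$. This is the optimal order. It relies on the null hypothesis, under which the ratios $\widehat p_{n,i}/\widehat q_{m,i}$ are close to 1. Lower bounds for linear forms in logarithms are especially strong for such numbers, an observation due to Shorey~\cite{Shorey}.

Section~\ref{sec:stat} presents the statistic and its arithmetic form. Section~\ref{sec:exact} establishes the threshold and compares it with a one-sample analogue. Section~\ref{sec:rounded} treats rounding and its statistical consequences, and Section~\ref{sec:conclusion} lists what remains open.

\section{The statistic: the logarithm of a rational number}\label{sec:stat}

Let $\mathbf p=(p_1,...,p_k)$ be a probability vector, with $k\geq2$ and $\mu=\min_i p_i$. We observe two independent iid samples from $\mathbf p$, of sizes $n$ and $m$. Their counts in category $i$ are $A_i=n\widehat p_{n,i}$ and $B_i=m\widehat q_{m,i}$, and the statistic is
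$$D=\KL(\widehat{\mathbf p}_n\Vert\widehat{\mathbf q}_m)=\sum_{i=1}^k\frac{A_i}{n}\log\frac{mA_i}{nB_i}.$$
All limits are taken as $N=n+m\to\infty$, and \emph{with high probability} means with probability tending to 1. The parameters $n,m,k,\mathbf p$ may depend on $N$, provided that
\begin{equation}\label{eq:assumption}
\mu\min(n,m)\geq N^{1-o(1)}.
\end{equation}
This covers the setting of the limit theorem in~\cite{GP}, as well as the uniform distribution on $N^{o(1)}$ categories with comparable sample sizes. It implies $k\leq1/\mu=N^{o(1)}$.

Relabelling the categories does not change $D$. The most we can hope to recover is therefore the \emph{table} $\mathcal T$, defined as the unordered list of the pairs $(A_i,B_i)$. A \emph{decoder} maps the value of $D$ to a list of at most $k$ pairs. It \emph{misses} category $i$ if $(A_i,B_i)$ is not in this list.

When no $B_i$ vanishes, knowing $D$ is the same as knowing the rational number
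$$R=\left(\frac nm\right)^ne^{nD}=\prod_{i=1}^k\left(\frac{A_i}{B_i}\right)^{A_i}.$$
For example, the counts $(22,26,25,27)$ and $(31,19,29,21)$, for which $n=m=100$, give
$$R=\frac{2^{48}\,3^{54}\,5^{50}\,11^{22}\,13^{26}}{7^{27}\,19^{26}\,29^{25}\,31^{22}}.$$
The denominator displays the first histogram in its exponents, and a factor of each count of the second one in its primes. In general, the numerator and denominator of $R$ are at most $N^N$ and have no prime factor above $N$. Continued fractions and trial division thus give the factorization of $R$ from $O(N\log N)$ digits of $D$, in time polynomial in $N$.

The letter $\ell$ always denotes a prime, and $v_\ell(b)$ is its exponent in $b$. A positive integer is \emph{$z$-smooth} if it has no prime factor above $z$. We write $s_z(b)$ for the largest $z$-smooth divisor of $b\geq 1$, with the convention $s_z(0)=1$.

\section{Recovery from the exact value of empirical relative entropy}\label{sec:exact}

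\subsection{Two-sample case}

In the above example, no prime appears in two counts of the second sample. This stops being true when $k$ grows, and the exponent of a prime becomes a combination of many unknown counts. Theorem~\ref{thm:threshold} says when these combinations can still be untangled. For $\theta\geq1$, we set
$$\tau(\theta)=\frac{\theta+\sqrt{\theta^2-1}}{2}.$$

\begin{thm}\label{thm:threshold}
Assume~\eqref{eq:assumption} and fix $\theta,\varepsilon>0$.
\begin{enumerate}
\item[(i)] If $\theta<1$ and $k\leq L^\theta$, there is a decoder which returns $\mathcal T$ with high probability.
\item[(ii)] If $\theta\geq1$ and $k\leq L^\theta$, there is a decoder which, with high probability, returns only pairs of $\mathcal T$ and misses at most $L^{\tau(\theta)+\varepsilon}$ categories.
\item[(iii)] If $\theta>1$ and $k\geq L^\theta$, every decoder misses at least $L^{\tau(\theta)-\varepsilon}$ categories with high probability, even if it is also given $\mathbf p$ and $\widehat{\mathbf p}_n$.
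\end{enumerate}
The decoders in (i) and (ii) do not depend on $\mathbf p$ and run in time polynomial in $N$.
\end{thm}

For $k=L^{\theta+o(1)}$, the optimal number of missed categories is therefore
$$\boxed{\;0\ \text{ if }\theta<1,\qquad L^{\tau(\theta)+o(1)}\ \text{ if }\theta>1.\;}$$
Since (iii) puts no limit on the running time, polynomial-time decoders attain both the optimal threshold and the optimal exponent.

The formula has a simple explanation. Once $A_i$ is known, $B_i$ is known to within about $\sqrt N$, so any divisor of $B_i$ well above $\sqrt N$ identifies it. The primes above $y=L^a$ provide such a divisor, unless $s_y(B_i)$ exceeds about $\sqrt N$. This exception concerns about $kL^{-1/(4a)}$ categories, which must then be read from the exponents of fewer than $y$ primes. Recovery fails as soon as $\theta>a+1/(4a)$ for some $a$. The minimum of the right-hand side is 1, and $\tau(\theta)$ is the larger root of $a+1/(4a)=\theta$.

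Theorem~\ref{thm:threshold} and Theorem~\ref{thm:digits} below also hold for the Laplace-regularized reference $\overline q_{m,i}=(B_i+1)/(m+k)$ used in~\cite{GP}. Indeed, the estimates in their proofs are not affected when $B_i$ is shifted by 1 and $m$ by $k$.

\subsection{Proof of Theorem~\ref{thm:threshold}}\label{sec:proof}

Part (iii) relies on Lemma~\ref{lem:smooth}, which we state and prove in Appendix~\ref{sec:lemma}. Inequalities are meant for $N$ large enough.

\begin{proof}
\textbf{Step 1: two probabilistic facts.} Let $Z$ have a unimodal distribution on the integers, with atoms at most $\rho/2$. If the elements of a set $S$ of integers are at least $d$ apart, then
\begin{equation}\label{eq:spacing}
\proba(Z\in S)\leq\frac1d+\rho.
\end{equation}
To see this, discard the point of $S$ nearest to the mode on each side. The mass of any other point is at most the average mass of the $\lceil d\rceil$ consecutive integers that start from it and go toward the mode, and these blocks are disjoint. The binomial and Poisson variables below all have variance $N^{1-o(1)}$, so we can take $\rho=N^{-1/2+o(1)}$. In particular, $\proba(d\mid Z)\leq2/d$ for $d\leq1/\rho$.

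In the \emph{Poisson model}, all the $A_i$ and $B_i$ are independent Poisson variables with means $np_i$ and $mp_i$. The true model is obtained by conditioning on $\sum A_i=n$ and $\sum B_i=m$. The last event has probability at least $1/(e\sqrt m)$. Relative to the Poisson model, the law of $(B_1,...,B_k)$ thus has density at most $e\sqrt m$, and the law of $(B_1,...,B_{k-1})$ has density at most $e\sqrt m\rho=N^{o(1)}$. The same holds for the $A_i$.

\medskip\noindent\textbf{Step 2: parameters for (i) and (ii).} We may assume $\varepsilon\leq1$. Let $a_0=1/8$ in case (i) and $a_0=\tau(\theta)+\varepsilon$ in case (ii), and let $a_1=\theta+1$. We choose $\delta,\eta\in(0,1/20)$ such that
\begin{equation}\label{eq:gap}
a+\frac{1-2\delta}{4a}\geq\theta+4\eta\qquad\text{for all }a\geq a_0,
\end{equation}
and we set
$$\gamma=\frac\delta8,\qquad W=N^{1/2-\delta},\qquad w=N^{1/2+\gamma},\qquad h=\left\lfloor\frac{\log N}{10a_1\log L}\right\rfloor.$$
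Note that $h\to\infty$. A \emph{level} is a number $z=2^jL^{a_0}\leq N$, with $j$ a non-negative integer. There are $O(\log N)$ levels. We define
$$I_z=\{i:\ s_z(B_i)>W\}.$$

Let $z=L^a$ with $a\in[a_0,a_1]$, and let $\Sigma_z$ be the sum of $1/d$ over all $2z$-smooth integers $d>W/(2z)$. We bound it by Rankin's method~\cite{Tenenbaum}. Put $g=\sqrt{\log N}/\log\log N$ and $\sigma=\log g/\log(2z)$, so that $\sigma\to0$ and $\ell^\sigma\leq g$ for $\ell\leq2z$. By Mertens' theorem, uniformly in $a$,
\begin{equation}\label{eq:Rankin}
\Sigma_z\leq\left(\frac{W}{2z}\right)^{-\sigma}\prod_{\ell\leq2z}\frac1{1-\ell^{\sigma-1}}\leq gW^{-\sigma}e^{O(g\log\log N)}=L^{-\frac{1-2\delta}{4a}+o(1)}.
\end{equation}
With~\eqref{eq:gap}, this gives $6k\Sigma_z\leq zL^{-3\eta}$.

We deduce that, in both models, for every level $z$ and every prime $\ell>z$,
\begin{equation}\label{eq:means}
\E|I_{2z}|\leq zL^{-3\eta},\qquad \nu_\ell:=\sum_{i=1}^k\proba(i\in I_{2z},\ \ell\mid A_iB_i)\leq\min\left(L^{-3\eta},\frac{2k}\ell+2k\rho\right).
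\end{equation}
Indeed, suppose $z\leq L^{a_1}$. If $i\in I_{2z}$, multiplying the prime factors of $s_{2z}(B_i)$ one at a time yields a $2z$-smooth divisor $d\in(W/(2z),W]$ of $B_i$. Hence $\proba(i\in I_{2z})\leq2\Sigma_z$. If moreover $\ell\mid B_i$, we can choose $d$ so that $d\ell\mid B_i$, because $s_{2z}(B_i/\ell)>W/(2z)$. For $\ell\leq L^{a_1}$ we have $d\ell\leq1/\rho$, and the independence of $A_i$ and $B_i$ gives $\nu_\ell\leq k(2\Sigma_z/\ell+4\Sigma_z/\ell)\leq L^{-3\eta}$. The bound $\nu_\ell\leq2k/\ell+2k\rho$ follows from~\eqref{eq:spacing}, and it is at most $4/L$ when $\ell>L^{a_1}$. Finally, if $z>L^{a_1}$, then $|I_{2z}|\leq k\leq z/L$.

\medskip\noindent\textbf{Step 3: typical tables.} At level $z$, a prime factor $\ell>z$ of $B_i$ is called \emph{shared} if it divides $A_i$, or if it divides $A_jB_j$ for some $j\in I_{2z}\setminus\{i\}$. We claim that, with high probability, the following properties hold for all $i$ and all levels $z$.
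\begin{enumerate}
\item[(E1)] $A_i\geq1$, $B_i\geq m\mu/2$, $|B_i-mA_i/n|\leq w$, and $d^2\nmid B_i$ for all $d>N^\gamma$.
\item[(E2)] $\sum_jc_jA_j\neq0$ for every nonzero $\mathbf c\in\mathbb Z^k$ which has at most $2h$ nonzero entries and satisfies $\max_j|c_j|\leq2\log_2N$.
\item[(E3)] $|I_{2z}|\leq zL^{-2\eta}$.
\item[(E4)] Each prime $\ell>z$ divides $A_jB_j$ for at most $h$ indices $j\in I_{2z}$.
\item[(E5)] The product of the distinct shared primes of $B_i$ is at most $N^\gamma$.
\end{enumerate}
There are $N^{o(1)}$ pairs $(i,z)$, so a failure probability $N^{-c}$ for each pair, with $c>0$ fixed, is enough.

The first three conditions in (E1) follow from Chebyshev's inequality. By~\eqref{eq:spacing}, the probability that $d^2\mid B_i$ for some $d\in(N^\gamma,N^{1/3}]$ is at most $2N^{-\gamma}+N^{1/3}\rho$. If $B_i=td^2$ with $d>N^{1/3}$, then $t<N^{1/3}$. For a given $t$, these numbers are at least $tN^{1/3}$ apart. Summing~\eqref{eq:spacing} over $t$ gives a probability at most $N^{-1/6+o(1)}$.

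In (E2), there are at most $(5k\log_2N)^{2h}\leq L^{2ha_1}\leq N^{1/5}$ vectors. A constant vector gives a nonzero multiple of $n$. For any other vector, $\sum_jc_jA_j=0$ is equivalent to the nontrivial equation $\sum_{j<k}(c_j-c_k)A_j=-c_kn$. By Step 1, it has probability at most $N^{-1/2+o(1)}$.

By Markov's inequality and~\eqref{eq:means}, (E3) fails at some level with probability $O(L^{-\eta}\log N)$.

If (E1) holds and (E4) fails, some prime $\ell\in(z,N]$ divides $A_jB_j$ for at least $h$ indices $j<k$ of $I_{2z}$. In the Poisson model the categories are independent, so by~\eqref{eq:means} this event has probability at most
$$\sum_{z<\ell\leq N}\nu_\ell^h\leq L^{-3\eta(h-3)}(2k)^3\sum_{\ell\leq N}\left(\frac1\ell+\rho\right)^3\leq N^{-3\eta/(10a_1)+o(1)}.$$
Returning to the true model costs a factor $N^{o(1)}$.

For (E5), pick $i'\neq i$. Condition on all the $A_j$, and on the $B_j$ for $j\notin\{i,i'\}$. This fixes $M=B_i+B_{i'}$ and $J=I_{2z}\setminus\{i,i'\}$. In view of (E1) and (E3), we only need to consider conditionings for which all $A_j\geq1$, $M\geq m\mu$, and $|J|\leq zL^{-2\eta}$. Then $B_i$ is binomial with variance $N^{1-o(1)}$. Every shared prime of $B_i$ belongs to the fixed set $\mathcal P$ of primes above $z$ that divide
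$$MA_iA_{i'}\prod_{j\in J}A_jB_j,$$
and $|\mathcal P|\leq5\min(k,zL^{-2\eta})\log_2N$. Let $\kappa=\eta/a_1$. We have $z^\kappa\leq L^\eta$ if $z\leq L^{a_1}$, and $kz^{\kappa-1}\leq L^{\eta-1}$ otherwise. In both cases,
$$\sum_{\ell\in\mathcal P}\ell^{\kappa-1}\leq|\mathcal P|z^{\kappa-1}\leq1.$$
If (E5) fails, $B_i$ is divisible either by a prime of $\mathcal P$ above $N^\gamma$, or by a product $d\in(N^\gamma,N^{2\gamma}]$ of distinct primes of $\mathcal P$. The conditional probability of this event is at most
$$|\mathcal P|(N^{-\gamma}+\rho)+\sum_d\frac2d\leq N^{-\gamma+o(1)}+2N^{-\kappa\gamma}\prod_{\ell\in\mathcal P}(1+\ell^{\kappa-1})=O(N^{-\kappa\gamma}).$$
This proves the claim.

\medskip\noindent\textbf{Step 4: the decoder.} Assume (E1)--(E5). The $A_i$ are then distinct, by (E2). The decoder goes through the levels in decreasing order. We show by induction that, on reaching level $z$, it has listed exactly the pairs $(A_i,B_i)$ with $i\notin I_{2z}$. This is true at the top level, where $2z>N$ and $I_{2z}=\llbracket1,k\rrbracket$.

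At level $z$, the decoder divides $R$ by the factors already found and obtains
$$R_z=\prod_{i\in I_{2z}}(A_i/B_i)^{A_i}.$$
For each $x\in\llbracket1,n\rrbracket$, it computes the product $t_x$ of the primes $\ell>z$ such that $v_\ell(R_z)=-x$. If $t_x>2w$, it looks for a multiple $b$ of $t_x$ with $|b-mx/n|\leq w$. There is at most one. It adds $(x,b)$ to the list if $s_z(b)\leq W$.

We first check that every added pair is correct. Call a prime $\ell>z$ \emph{private} to $i\in I_{2z}$ if $v_\ell(B_i)=1$ and $\ell$ is not shared. For such a prime, $v_\ell(R_z)=-A_i$. Suppose $t_x>2w$. For each prime $\ell\mid t_x$,
$$\sum_{i\in I_{2z}}v_\ell(A_i/B_i)A_i=-x.$$
By (E4), the vector $(v_\ell(A_i/B_i))_{i\in I_{2z}}$ has at most $h$ nonzero entries. By (E2), it is the same vector for all $\ell\mid t_x$. One of its entries, say the $i$-th, is negative, so $t_x\mid B_i$. The shared primes of $B_i$, and the primes whose square divides $B_i$, contribute at most $N^{2\gamma}$ to $t_x$, by (E5) and (E1). Some prime factor of $t_x$ is therefore private to $i$. It follows that $x=A_i$, and then $b=B_i$ by (E1). The pair is added only if $i\notin I_z$.

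Conversely, let $i\in I_{2z}\setminus I_z$. Then $B_i/s_z(B_i)\geq N^{1-\gamma}/W=N^{1/2+7\gamma}$. By (E1), the prime powers with exponent $j\geq2$ contribute at most $N^{3\gamma}$ to this number, because $j\leq3\lfloor j/2\rfloor$. The remaining shared primes contribute at most $N^\gamma$. The product of the primes private to $i$ is thus at least $N^{1/2+3\gamma}>2w$, and $(A_i,B_i)$ is added. This completes the induction.

The decoder runs in polynomial time and misses exactly the categories of $I_{z_0}$, where $z_0=L^{a_0}$. By (E3), $|I_{z_0}|\leq z_0$, which proves (ii). In case (i), inequality~\eqref{eq:Rankin} gives $\E|I_{z_0}|\leq2k\Sigma_{z_0}\leq L^{-1+4\delta+o(1)}\to0$, which proves (i).

\medskip\noindent\textbf{Step 5: proof of (iii).} We now choose $a$ with $\max(1/2,\tau(\theta)-\varepsilon)<a<\tau(\theta)$, and $\delta,\eta\in(0,1/100)$ such that
$$a+\frac{1+2\delta}{4a}\leq\theta-2\eta.$$
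Let $y=L^a$, $\gamma=\delta/8$, and $r_i=B_i/s_y(B_i)$. We condition on the first sample. When no $B_i$ vanishes, $D$ is a function of $(r_1,...,r_k)$ and of
$$\mathbf V=\Big(\sum_{i=1}^kA_iv_\ell(B_i)\Big)_{\ell\leq y}.$$
The entries of $\mathbf V$ are integers in $[0,N\log_2N]$, so $\mathbf V$ lies in a fixed set $\mathcal V$ of size at most $N^{2y}$. The output of the decoder is thus one of the lists $\mathcal L_{\mathbf v}$, $\mathbf v\in\mathcal V$, where each $\mathcal L_{\mathbf v}$ depends only on $(r_1,...,r_k)$. We take $\mathcal L_{\mathbf v}$ empty when no table corresponds to it.

We work in the Poisson model for the $B_i$. Call category $i$ \emph{blurred} if the value taken by $r_i$ has probability at least $N^{-1/2+\gamma/2}$. With $x=mp_i$, each integer within $\sqrt x$ of $x$ has probability at least $c/\sqrt x$, for an absolute constant $c>0$. The integers counted in Lemma~\ref{lem:smooth} give $1\leq r_i\leq2x^{1/2-\delta/4}\leq N^{1/2-\gamma}$. Among these values of $r_i$, those for which $i$ is not blurred have total probability at most $N^{-\gamma/2}$. Therefore
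$$\proba(i\text{ is blurred})\geq L^{-\frac{1+2\delta}{4a}+o(1)}.$$
These events are independent, and the expected number of blurred categories is at least $2yL^\eta$. By Chernoff's inequality, there are at least $yL^\eta$ of them, except with probability at most $e^{-y}$.

Given $(r_1,...,r_k)$, the $B_i$ are still independent, and the blurred ones have atoms at most $N^{-\gamma/2+o(1)}$. Let $K=\lceil9y/\gamma\rceil$. The probability that some list $\mathcal L_{\mathbf v}$ contains the pairs of $K$ blurred categories is at most
$$N^{2y}\binom kK\left(kN^{-\gamma/2+o(1)}\right)^K\leq N^{2y-\gamma K/3}\leq N^{-y}.$$
Both exceptional probabilities still tend to zero after multiplication by $e\sqrt m$. In the true model, the decoder thus misses at least $yL^\eta-K\geq y\geq L^{\tau(\theta)-\varepsilon}$ categories with high probability.
\end{proof}

\subsection{One-sample case}

With one sample and the uniform reference $\mathbf u$, the statistic is $\KL(\widehat{\mathbf p}_n\Vert\mathbf u)=\log k-H(\widehat{\mathbf p}_n)$, where $H$ is the Shannon entropy. Each count is now its own exponent, so a private prime reveals it entirely. For a typical $\mathbf p$, the threshold moves up to the one for making squares.

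\begin{pro}\label{pro:one}
Let $N=n$, and let $\mathbf p$ be drawn uniformly from the simplex and hidden from the decoder. If $k\leq L^\theta$ with $\theta<\sqrt2$, the unordered counts can be recovered from $H(\widehat{\mathbf p}_n)$ with high probability, in polynomial time. If $L^\theta\leq k\leq N^{o(1)}$ with $\theta>\sqrt2$, every decoder fails with high probability.
\end{pro}

Appendix~\ref{sec:proofone} contains the proof. Unlike Theorem~\ref{thm:threshold}, this result is an average over $\mathbf p$.

\section{Recovery from a rounded value of empirical relative entropy}\label{sec:rounded}

In this section, $k$ is fixed, $\mu$ is bounded away from zero, and $n/N\to\lambda\in(0,1)$.

\subsection{The number of digits}

The decoder of Theorem~\ref{thm:threshold} reads $O(N\log N)$ digits, which is far more than it takes to write down the table. One could therefore suspect that recovery is an artefact of excessive precision. The next theorem shows that a number of digits proportional to the length of the table is enough.

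\begin{thm}\label{thm:digits}
There are a constant $C_k$, depending only on $k$, and a polynomial-time decoder, not depending on $\mathbf p$, which with high probability returns $\mathcal T$ from every input $\widetilde D$ such that
$$\boxed{|\widetilde D-D|\leq N^{-C_k}}.$$
Conversely, if $D$ is rounded to the nearest multiple of $\Delta_N$, where $N^k\Delta_N\to\infty$, every decoder fails to return $\mathcal T$ with high probability.
\end{thm}

We prove Theorem~\ref{thm:digits} in Appendix~\ref{sec:proofdigits}. The error $\widetilde D-D$ may depend on the data in any way.

\subsection{Consequences for the null distribution}

Let $D^\circ$ be $D$ rounded to the nearest multiple of $N^{-C_k}$. It is a function of $\mathcal T$, and $\mathcal T$ is with high probability a function of $D^\circ$. This holds along any sequence of distributions with $\mu$ bounded below, and hence uniformly over such a class. The two statistics thus generate asymptotically equivalent experiments in the sense of Le Cam. For instance, the sorted pooled frequencies $(A_i+B_i)/N$ can be computed from $D^\circ$ alone.

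\begin{pro}\label{pro:law}
Let $\mathbf p,\mathbf p'\in(0,1)^k$ be fixed distributions which are not permutations of each other. Let $P_N$ and $P'_N$ be the corresponding laws of $D$, or the corresponding laws of $D^\circ$. Then the Kolmogorov distance between $P_N$ and $P'_N$ tends to $0$, whereas their total variation distance tends to $1$. Moreover, the smallest number of atoms that carry half of the mass of $P_N$ is of exact order $N^{k-1}$.
\end{pro}

The proof is also in Appendix~\ref{sec:proofdigits}. The insensitivity to $\mathbf p$ observed in~\cite{GP} is thus a property of the quantiles, and it fails completely in total variation. The quadratic approximation of $D$ studied there is also much coarser than $D$. When $n=m$ and $\mathbf p$ is uniform, it is a multiple of $\sum_i(A_i-B_i)^2$, and half of its mass is carried by $O(N)$ atoms for every fixed $k$.

\section{Conclusion}\label{sec:conclusion}

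Under the null hypothesis, the two-sample empirical relative entropy loses nothing but the labels until the number of categories reaches $L^{1+o(1)}$. For fixed $k$, all this information is contained in its first $O(\log N)$ digits.

These results are asymptotic, and three questions remain open. First, our constant $C_k$ comes from transcendence theory and is very large, while we only prove that it cannot be below $k$. In particular, we make no claim about recovery in ordinary floating-point arithmetic. Second, we do not know the number of digits required when $k$ grows. Third, we have not determined the behaviour inside the window $k=L^{1+o(1)}$, where one may hope for a result as precise as that of~\cite{BBM}.

\appendix

\section{A lemma on smooth divisors for Theorem~\ref{thm:threshold}}\label{sec:lemma}

We need many integers in an interval of length $2\sqrt x$ that have a smooth divisor larger than this length. Inequality~\eqref{eq:spacing} is of no use for such divisors. We use exponential sums instead, as Ramachandra did for large prime factors in the same intervals~\cite{Ramachandra}.

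\begin{lem}\label{lem:smooth}
Fix $a>0$ and $\delta\in(0,1/100)$, and let $y=L^a$. Uniformly for real $x$ with $N^{1-o(1)}\leq x\leq N$, the number of integers $b$ such that $|b-x|\leq\sqrt x$ and $s_y(b)\geq x^{1/2+\delta/4}$ is at least
$$\sqrt x\,L^{-\frac{1+2\delta}{4a}+o(1)}.$$
\end{lem}

\begin{proof}
We write $e(t)=\exp(2\pi\sqrt{-1}\,t)$ and use two classical inequalities~\cite[Chapter I.6]{Tenenbaum}. Van der Corput's inequality states that, if $\omega\leq|f''|\leq8\omega$ on an interval of length $T\geq 1$, then the sum of $e(f(u))$ over the integers of this interval is $O(T\omega^{1/2}+\omega^{-1/2})$. The Erd\H{o}s--Tur\'an inequality states that, among $T$ real numbers $\xi_1,...,\xi_T$, the number within $\Delta\leq1/2$ of an integer is, for any $J\geq1$,
$$2\Delta T+O\bigg(\frac TJ+\sum_{1\leq j\leq J}\frac1j\Big|\sum_{t=1}^Te(j\xi_t)\Big|\bigg).$$

We first build two sets of smooth numbers. Let $\beta_1=2/5$ and $\beta_2=1/10+\delta$. For $i\in\{1,2\}$, let $q_i=\lceil\beta_i\log x/\log y\rceil$, and consider the products of $q_i$ primes of $(y^{1-\delta},y]$, with repetitions allowed. They lie in $(x^{\beta_i(1-\delta)},x^{\beta_i}y]$. By Mertens' theorem, the reciprocals of these primes sum to at least $\delta$. The reciprocals of the products thus sum to at least
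$$\frac{\delta^{q_i}}{q_i!}\geq\left(\frac\delta{q_i}\right)^{q_i}=L^{-\beta_i/(2a)+o(1)},$$
because $\log q_i\sim\frac12\log\log N$. We split their range into $O(\log N)$ dyadic intervals. One of them, $(U_i,2U_i]$, contains a set $\mathcal U_i$ of such products with
$$|\mathcal U_i|\geq U_iL^{-\beta_i/(2a)+o(1)},\qquad x^{\beta_i(1-\delta)}\leq U_i\leq x^{\beta_i}y.$$
Writing $U=U_1U_2$, we have in particular
$$x^{0.39}\leq U_1\leq x^{0.41},\qquad x^{0.1}\leq U_2\leq x^{0.12},\qquad x^{1/2+\delta/4}\leq U\leq x^{0.52}.$$

For $1\leq j\leq x^{0.05}$, let $S_j$ be the sum of $e(jx/(u_1u_2))$ over $\mathcal U_1\times\mathcal U_2$. By the Cauchy--Schwarz inequality,
$$|S_j|^2\leq2U_1\sum_{u_2,u_2'\in\mathcal U_2}\Big|\sum_{U_1<u\leq2U_1}e(F/u)\Big|,\qquad F=jx\Big(\frac1{u_2}-\frac1{u_2'}\Big).$$
The terms with $u_2=u_2'$ contribute $O(U^2/U_2)$. For the other terms, $x^{0.76}/4\leq|F|\leq x^{0.95}$. Van der Corput's inequality, with $\omega=|F|/(4U_1^3)$, then bounds the inner sum by
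$$O\Big(U_1\big(|F|/U_1^3\big)^{1/2}+U_1\big(U_1/|F|\big)^{1/2}\Big)=O(U_1x^{-0.1}).$$
Hence $S_j=O(Ux^{-0.05})=O(x^{0.47})$.

We apply the Erd\H{o}s--Tur\'an inequality with $J=x^{0.05}$ and $\Delta=\sqrt x/(4U)$. The number of pairs $(u_1,u_2)$ for which $x/(u_1u_2)$ is within $\Delta$ of an integer is
$$2\Delta|\mathcal U_1||\mathcal U_2|+O(x^{0.47}\log x)\geq\sqrt x\,L^{-\frac{1+2\delta}{4a}+o(1)}.$$
For each of these pairs, $u_1u_2$ has a multiple $b$ with $|b-x|\leq u_1u_2\Delta\leq\sqrt x$, and $s_y(b)\geq u_1u_2\geq x^{1/2+\delta/4}$.

Finally, an integer $b\leq2x$ has $O(\log N/\log L)=o(\log L)$ prime factors above $y^{1-\delta}$, counted with multiplicity. Each of them goes to $u_1$, to $u_2$, or to neither. A given $b$ thus arises from at most $3^{o(\log L)}=L^{o(1)}$ pairs, and the lemma follows.
\end{proof}

\section{Proof of Proposition~\ref{pro:one}}\label{sec:proofone}

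\begin{proof}
After averaging over $\mathbf p$, the vector $(A_1,...,A_k)$ is uniform among the vectors of non-negative integers with sum $n$. Each $A_i$ has a non-increasing probability mass function, bounded by $k/n$, so~\eqref{eq:spacing} holds with $\rho=N^{-1+o(1)}$. The Poisson model is replaced by iid geometric variables on $\{0,1,...\}$ with mean $n/k$. By Stirling's formula, their sum equals $n$ with probability at least $c\sqrt k/n$. The two densities of Step 1 become $O(n)$ and $O(\sqrt k)$.

Let $\theta<\sqrt2$. We repeat Steps 2 to 4 with $a_0=1/8$ and
$$R=n^{-n}e^{nH(\widehat{\mathbf p}_n)}=\prod_iA_i^{-A_i},\qquad W=N^{1-\delta},\qquad I_z=\{i:s_z(A_i)>W\}.$$
In~\eqref{eq:gap} and~\eqref{eq:Rankin}, the term $(1-2\delta)/(4a)$ becomes $(1-\delta)/(2a)$. Condition~\eqref{eq:gap} can be met because $a+1/(2a)\geq\sqrt2$. Since $WL^{a_1}\leq1/\rho$ is still true, so is~\eqref{eq:means}, with $A_i$ in place of $A_iB_i$.

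Property (E1) now reads: $A_i\geq n/(k^2L)$, and $d^2\nmid A_i$ for all $d>N^\gamma$. The first condition fails for some $i$ with probability $O(1/L)$. A prime factor $\ell>z$ of $A_i$ is shared if it divides $A_j$ for some $j\in I_{2z}\setminus\{i\}$. Properties (E2)--(E4), with $A_j$ in place of $A_jB_j$, are proved as before. For (E5), we condition on the counts outside $\{i,i'\}$. Then $A_i$ is uniform on $\llbracket0,M\rrbracket$, with $M=A_i+A_{i'}\geq N^{1-o(1)}$, and we take for $\mathcal P$ the primes above $z$ that divide $M\prod_{j\in J}A_j$.

The decoder adds $x$ to its list when $t_x>N^{2\gamma}$ and $s_z(x)\leq W$. The argument of Step 4 shows that $t_x>N^{2\gamma}$ forces $x=A_i$ for some $i\in I_{2z}$. For $i\in I_{2z}\setminus I_z$, the product of the private primes is at least $N^{1-5\gamma}/W=N^{3\gamma}$, so $A_i$ is added. At the last level, $\E|I_{z_0}|\leq L^{\theta-4(1-\delta)+o(1)}\to0$.

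Let now $\theta>\sqrt2$ and $y=L^{1/\sqrt2}$. Call $i$ blurred if $A_i$ is positive and $y$-smooth. The proportion of $y$-smooth integers below $x$ is $u^{-(1+o(1))u}$, where $u=\log x/\log y\to\infty$, provided that $y\geq(\log x)^2$~\cite{CEP}. Taking $x=n/k$, we see that in the geometric model $i$ is blurred with probability at least $L^{-1/\sqrt2+o(1)}$. The expected number of blurred categories is thus at least $2yL^\eta$ for some $\eta>0$. Condition on the set of blurred categories and on all the other counts. The blurred counts are then independent, with atoms at most $N^{-1+o(1)}$. The entropy is determined by $(\sum_iA_iv_\ell(A_i))_{\ell\leq y}$, where the sum runs over the blurred categories, and this vector takes at most $N^{2y}$ values in the true model. The union bound of Step 5 then applies, with the factor $O(n)$ in place of $e\sqrt m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:digits} and Proposition~\ref{pro:law}}\label{sec:proofdigits}

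The \emph{height} of a reduced fraction is the larger of the absolute values of its numerator and denominator. We use the following case of~\cite[Theorem 9.1]{Waldschmidt}, obtained in the notation of that theorem by taking degree 1, $\beta_0=0$, $E^*=E$, and $A_1=\dots=A_r=B=Q$.

For each $r\geq1$, there is a constant $C(r)$ with the following property. Let $Q\geq E\geq e$. Let $\alpha_1,...,\alpha_r>0$ and $\beta_1,...,\beta_r$ be rational numbers of height at most $Q$, the $\beta_j$ not all zero. Suppose that the $\log\alpha_j$ are linearly independent over $\mathbb Q$ and that $E|\log\alpha_j|\leq\log Q$ for all $j$. Then
\begin{equation}\label{eq:Baker}
\log\Big|\sum_{j=1}^r\beta_j\log\alpha_j\Big|\geq-C(r)\Big(\frac{\log Q}{\log E}\Big)^r\log Q.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:digits}]
Let $\mathcal G$ be the set of tables of positive integers $(a_i,b_i)$, with sums $n$ and $m$, such that $|\log(ma_i/(nb_i))|\leq N^{-1/3}$ for all $i$. By Chebyshev's inequality, the observed table belongs to $\mathcal G$ with high probability.

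Take two tables of $\mathcal G$ with relative entropies $D'\neq D''$. Then
$$n(D'-D'')=\sum_{j=1}^{2k}c_j\log\alpha_j,$$
where the $c_j$ are integers with $|c_j|\leq N$, the $\alpha_j$ have height at most $N^2$, and $|\log\alpha_j|\leq N^{-1/3}$. After reordering, $\log\alpha_1,...,\log\alpha_r$ form a basis of the $\mathbb Q$-span of these logarithms. By unique factorization, the rational relations between the $\log\alpha_j$ are those between the integer vectors $(v_\ell(\alpha_j))_\ell$, whose entries are at most $2\log_2N$ in absolute value. By Cramer's rule, the coordinates of the $\log\alpha_j$ in the basis have numerators and a common denominator of size $O((\log N)^{2k})$. Hence $n(D'-D'')=\sum_{j\leq r}\beta_j\log\alpha_j$, with rational $\beta_j$ of height at most $N^2$, not all zero.

We apply~\eqref{eq:Baker} with $Q=N^2$ and $E=N^{1/3}$, for which $\log Q/\log E=6$. Setting $C_k=2+2\max_{r\leq2k}6^rC(r)$, we get
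$$|D'-D''|\geq N^{1-C_k}.$$
The decoder enumerates the at most $N^{2k}$ tables of $\mathcal G$, computes their relative entropies to within $N^{-C_k}$, and picks one whose computed value is within $2N^{-C_k}$ of $\widetilde D$. If the observed table is in $\mathcal G$, such a table exists, and by the last inequality its relative entropy is exactly $D$. This gives $R$, and Theorem~\ref{thm:threshold}(i) gives $\mathcal T$.

For the converse, $D\leq\sum_i(\widehat p_{n,i}-\widehat q_{m,i})^2/\widehat q_{m,i}$, so $ND$ is bounded in probability. By Stirling's formula, each table has probability $O(N^{1-k})$. On the event $D\leq K/N$, the rounded statistic takes at most $K/(N\Delta_N)+2$ values, and the decoder returns one table for each of them. Its probability of success is thus at most
$$\proba(D>K/N)+O\Big(\frac{K}{N^k\Delta_N}+N^{1-k}\Big).$$
We let $N\to\infty$ and then $K\to\infty$.
\end{proof}

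\begin{proof}[Proof of Proposition~\ref{pro:law}]
Under both distributions, $2nmD/N$ converges in distribution to $\chi^2_{k-1}$~\cite[Theorem 2]{GP}. So does $2nmD^\circ/N$, because $C_k>1$. The limit is continuous, so the Kolmogorov distance tends to 0.

By Theorem~\ref{thm:digits}, the sorted pooled frequencies coincide with high probability with a function of $D^\circ$ that does not depend on $\mathbf p$. They converge in probability to the sorted version of $\mathbf p$ in one case and of $\mathbf p'$ in the other. These limits are different, so the total variation distance tends to 1.

By Chebyshev's inequality, $O(N^{k-1})$ tables carry half of the probability, which gives the upper bound on the number of atoms. Conversely, a set of $T$ atoms is decoded into at most $T$ tables. Its mass is therefore at most $O(TN^{1-k})+o(1)$, which gives the lower bound.
\end{proof}

\end{document}
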